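\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\begin{document}

\title{Superposition Coding and Capacity for the Gaussian Cognitive Z-Interference Channel at Strong Interference: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the real Gaussian cognitive Z-interference channel with powers $P_1,P_2>0$, in which the cognitive transmitter reaches the primary receiver with gain $a$. Vaezi and Vu stated that the superposition coding region is the capacity region whenever $|a|\ge\sqrt{1+P_1}$. We show that this statement is false as it stands. Within that range, it holds if and only if $|a|\ge\sqrt{P_1P_2}+\sqrt{1+P_1+P_1P_2}$. For these gains we give a short converse, which uses the chain rule, the maximum entropy bound, and one application of the entropy power inequality. For the other gains in the range, we determine exactly which part of the stated boundary is correct. Finally, adding Costa's concavity of entropy power to the argument, we obtain the capacity region for every $|a|\ge1$. It is achieved by superposition coding with partial dirty paper coding.
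\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{I}{n} a cognitive interference channel, two transmitter--receiver pairs share a medium, and the cognitive transmitter knows the primary message in advance. The model is due to Devroye, Mitran and Tarokh \cite{Devroye}. In the Gaussian case, its capacity region was found at weak interference in \cite{Jovicic}, \cite{Wu} and at very strong interference in \cite{MaricYK}. An outer bound for strong interference was given in \cite{MaricGKS}.

In the Gaussian cognitive Z-interference channel (GCZIC) studied here, the only cross link goes from the cognitive transmitter to the primary receiver, with gain $a$. Dirty paper coding (DPC) achieves capacity for $1\le a^2\le1+P_1/(1+P_2)$ \cite{Jiang}, \cite{RiniA}. Rini, Tuninetti and Devroye \cite{RiniIT}, \cite{RiniZ}, working with complex signals, proved that superposition coding achieves capacity for
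\begin{equation}\label{eq:astar}
|a|\ge a^*:=\sqrt{P_1P_2}+\sqrt{1+P_1+P_1P_2},
\end{equation}
and listed the gains in between as open. Their converse, the simplest one we know for this range, enlarges the channel to a multi-antenna broadcast channel with degraded message sets. It proves Gaussian optimality there by the extremal inequality of \cite{LiuViswanath}, and then optimizes over covariance matrices. The main theorem of Vaezi and Vu \cite[Theorem~3]{VV} states that superposition coding achieves capacity on the larger range $|a|\ge\sqrt{1+P_1}$.

We set out to give a simpler proof of that theorem. \emph{It cannot be proved at its stated strength, because it is false for $\sqrt{1+P_1}\le|a|<a^*$.} We prove the following instead, for all $P_1,P_2>0$.

First, for $|a|\ge\sqrt{1+P_1}$, we give a short converse for every boundary point at which the theorem is correct, apart from the trivial single-user point. For $|a|\ge a^*$ this gives the whole capacity region. The proof needs no single-letter outer bound, no multi-antenna result, and no optimization over covariance matrices.

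Second, we show that a small amount of DPC improves on all the remaining boundary points. A counterexample occurs at $P_1=P_2=6$, $a=4$, the parameters plotted in \cite{VV}.

Finally, we correct the theorem by determining the capacity region for all $|a|\ge1$. To our knowledge, this is new in the range left open in \cite{RiniZ}.

The coding scheme we use is known \cite[Proposition~3.2]{Jiang}, and the benefit of partial DPC was observed in \cite{RiniA}. Our converses combine several known ideas. Choosing the correlation between receiver noises is due to Sato \cite{Sato}, and we combine it with a linear estimate as in the wiretap converse of Khisti and Wornell \cite{Khisti}. The entropy power inequality (EPI) is used as in Bergmans' converse \cite{Bergmans}. Auxiliary receivers are studied systematically in \cite{Gohari}, and concavity of entropy power was used for other converses in \cite{CostaIC}, \cite{LLPS}.

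Section~\ref{sec:models} gives the model and the standard facts we need. Section~\ref{sec:bounds} contains an inner bound and the inequality behind both converses. Section~\ref{sec:cap} presents the capacity results, and Section~\ref{sec:sum} summarizes them. Two proofs are placed in the appendix.

\section{Channel model, definitions, and existing results}\label{sec:models}

\subsection{The Gaussian cognitive Z-interference channel}

The channel is
\begin{equation*}
Y_1=X_1+aX_2+Z_1,\qquad Y_2=X_2+Z_2,
\end{equation*}
with real signals and white Gaussian noises of unit variance. In a code of length $n$ these symbols denote $n$-vectors, and the \emph{power} of a vector $A$ is $E\|A\|^2/n$. The messages $M_1,M_2$ are independent and uniform. The input $X_1$ is a function of $M_1$, the input $X_2$ is a function of $(M_1,M_2)$, and $X_i$ has power at most $P_i$. Receiver $i$ decodes $M_i$. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability.

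Throughout, $P_1,P_2>0$ and $|a|\ge1$. Changing the signs of $X_2$ and $Y_2$ if necessary, we take $a\ge1$. Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $\bar x=1-x$.

Once it has decoded $M_1$, receiver~1 can form $(Y_1-X_1)/a$, add independent Gaussian noise of variance $1-a^{-2}$, and run decoder~2. It can therefore decode both messages \cite{MaricGKS}. In particular, part of $M_2$ may carry primary data, so
\begin{equation}\label{eq:transfer}
(R_1,R_2)\in\mathcal C\ \Longrightarrow\ (R_1+\delta,R_2-\delta)\in\mathcal C\qquad(0\le\delta\le R_2).
\end{equation}

\subsection{Rate regions}

For $\alpha\in[0,1]$ and $\beta\in(0,1]$, put
\begin{align*}
r(\alpha)&=C\Big(\frac{\bar\alpha P_2}{1+\alpha P_2}\Big)=\frac12\log\frac{1+P_2}{1+\alpha P_2},\\
f(\alpha,\beta)&=C\Big(\big(\sqrt{\beta P_1}+a\sqrt{\alpha P_2}\big)^2\Big),\\
g(\alpha,\beta)&=C\Big(P_1+a^2P_2+2a\big(\sqrt{\alpha\beta}+\sqrt{\bar\alpha\bar\beta}\big)\sqrt{P_1P_2}\Big).
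\end{align*}

\begin{defn}
$\mathcal R(\alpha,\beta)$ is the set of nonnegative pairs $(R_1,R_2)$ with
\begin{equation}\label{eq:region}
\begin{aligned}
R_2&\le r(\alpha)+\tfrac12\log\beta,\\
R_1+R_2&\le f(\alpha,\beta)+r(\alpha),\\
R_1+R_2&\le g(\alpha,\beta).
\end{aligned}
\end{equation}
The \emph{superposition region} is $\mathcal S=\bigcup_{\alpha\in[0,1]}\mathcal R(\alpha,1)$.
\end{defn}

Theorem~3 of \cite{VV} states that $\mathcal C=\mathcal S$ for $|a|\ge\sqrt{1+P_1}$. (A square is missing from the second constraint as printed there. We restore it from Lemma~2 and Table~I of that paper. Our counterexamples violate the other two constraints, so they do not depend on this reading.)

\subsection{Entropy power and Fano's inequality}

For a random $n$-vector $A$, let $N(A|T)=e^{2h(A|T)/n}/(2\pi e)$, and define $N(A)$ in the same way. By the maximum entropy bound, $N(A)$ is at most the power of $A$. Let $(X,T)$ take finitely many values, and let $Z\sim\mathcal N(0,I_n)$ be independent of them. We use two classical facts about $\nu(s)=N(X+\sqrt sZ\,|\,T)$, $s>0$.
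\begin{itemize}
\item \emph{EPI} \cite{CT}: $\nu(t)\ge\nu(s)+t-s$ for $t\ge s$.
\item \emph{Costa's inequality} \cite{CostaEPI}: $\nu$ is concave. This is needed only for Theorem~\ref{thm:cap}.
\end{itemize}
Both are usually stated without $T$. They extend to this setting because $\nu(s)$ is a weighted geometric mean of the entropy powers given each value of $T$, and such a mean is increasing, concave and superadditive.

Given a code, introduce the auxiliary outputs and entropy powers
\begin{equation*}
W_s=X_2+\sqrt sZ,\qquad N_s=N(W_s|M_2)\qquad(s>0).
\end{equation*}
Thus $W_1$ is a copy of $Y_2$. Let
\begin{equation*}
I_1=\tfrac1nI(M_1;Y_1|M_2),\qquad I_2=\tfrac1nI(M_2;Y_2),\qquad I_0=\tfrac1nI(M_1,M_2;Y_1).
\end{equation*}
Since $N(Z_1)=1$ and $N(Y_2)\le1+P_2$,
\begin{equation}\label{eq:basic}
e^{2I_1}=N(Y_1|M_2),\qquad N_1\le(1+P_2)e^{-2I_2}.
\end{equation}
By Fano's inequality, each $(R_1,R_2)\in\mathcal C$ admits a sequence of codes with
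\begin{equation}\label{eq:fano}
\liminf I_1\ge R_1,\qquad\liminf I_2\ge R_2,\qquad\liminf I_0\ge R_1+R_2.
\end{equation}
The last inequality holds because receiver~1 can decode both messages.

\section{Inner and outer bounds for the GCZIC}\label{sec:bounds}

\subsection{An achievable rate region}

\begin{lem}\label{lem:inner}
For $|a|\ge1$, $\alpha\in[0,1]$ and $\beta\in(0,1]$, we have $\mathcal R(\alpha,\beta)\subseteq\mathcal C$.
\end{lem}

This is the scheme of \cite[Proposition~3.2]{Jiang} followed by the transfer \eqref{eq:transfer}. Appendix~A gives a proof. The choice $\beta=1$ is plain superposition coding. For $\beta<1$ the cognitive codeword is correlated with $X_1$ by binning, which costs $-\frac12\log\beta$ in $R_2$.

\subsection{A bound on the primary rate}

The next lemma compares $Y_1$ with an auxiliary output $W_s$. Unlike $Y_1$, this output differs from $Y_2$ only in its noise level, so the EPI applies to it.

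\begin{lem}\label{lem:key}
Fix a code and numbers $c,d,y>0$. Suppose that $D=X_1+(a-c)X_2$ has power at most $d^2$. Then
\begin{equation}\label{eq:key}
e^{2I_1}\le\big(1+(d+cy)^2\big)\frac{N_s}{s+y^2},\qquad\text{where}\quad s=\frac yc\Big(d+\frac1{d+cy}\Big)\le\frac{1+cdy}{c^2}.
\end{equation}
\end{lem}

\begin{proof}
Put $u=d+cy$ and $\gamma=y/u$. Then $s=(dy+\gamma)/c$, and $\gamma\le1/c$ gives the bound on $s$. From $y=\gamma u$ and $1-c\gamma=d/u$ we get
\begin{equation}\label{eq:alg}
s+y^2=\frac\gamma c(1+u^2),\qquad s-\gamma^2=\frac\gamma c\Big(du+\frac du\Big)>0.
\end{equation}
Realize $W_s$ as $X_2+\gamma Z_1+G$, where $G\sim\mathcal N(0,(s-\gamma^2)I_n)$ is independent of $(M_1,M_2,Z_1)$. This does not change $N_s$. Expanding a joint entropy in both orders gives
\begin{equation}\label{eq:chain}
h(Y_1|M_2)+h(G)\le h(Y_1,W_s|M_2)\le h(W_s|M_2)+h(Y_1-cW_s),
\end{equation}
where the first step uses $h(W_s|Y_1,M_2)\ge h(W_s|M_1,M_2,Z_1)=h(G)$. The vector $Y_1-cW_s=D+(1-c\gamma)Z_1-cG$ has power at most
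\begin{equation*}
d^2+1-2c\gamma+c^2s=du+\frac du.
\end{equation*}
By \eqref{eq:basic}, \eqref{eq:chain} and \eqref{eq:alg},
\begin{equation*}
\frac{e^{2I_1}}{N_s}\le\frac{du+d/u}{s-\gamma^2}=\frac c\gamma=\frac{1+u^2}{s+y^2}.\qedhere
\end{equation*}
\end{proof}

The constants $\gamma$ and $s$ are chosen to make both steps of \eqref{eq:chain} tight for Gaussian superposition inputs. For these, $D=dV$ and $X_2$ is $yV$ plus a function of $M_2$, with $V$ standard Gaussian and independent of $M_2$.

\section{Capacity of the GCZIC at strong interference}\label{sec:cap}

\subsection{The exact extent to which superposition coding is optimal}

Every pair in $\mathcal C$ has $0\le R_2\le C(P_2)$, so $R_2=r(\alpha)$ for a unique $\alpha\in[0,1]$. The two sum-rate bounds in $\mathcal R(\alpha,1)$ satisfy
\begin{equation}\label{eq:diff}
e^{2g(\alpha,1)}-e^{2(f(\alpha,1)+r(\alpha))}=\frac{\bar\alpha P_2}{1+\alpha P_2}\Big(a^2-1-P_1-2a\sqrt{\alpha P_1P_2}\Big),
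\end{equation}
as follows from $e^{2g(\alpha,1)}=e^{2f(\alpha,1)}+a^2\bar\alpha P_2$. The sign of the last factor decides whether superposition coding is optimal at $R_2=r(\alpha)$.

\begin{thm}\label{thm:sup}
Let $P_1,P_2>0$, $|a|\ge\sqrt{1+P_1}$ and $\alpha\in[0,1]$, and consider the condition
\begin{equation}\label{eq:cond}
a^2\ge1+P_1+2|a|\sqrt{\alpha P_1P_2}.
\end{equation}
\begin{enumerate}
\item If \eqref{eq:cond} holds, the largest $R_1$ with $(R_1,r(\alpha))\in\mathcal C$ is $f(\alpha,1)$, and this pair lies in $\mathcal S$.
\item If \eqref{eq:cond} fails and $\alpha<1$, then $\mathcal C\setminus\mathcal S$ contains a pair with $R_2=r(\alpha)$.
\end{enumerate}
Hence $\mathcal C=\mathcal S$ for $|a|\ge a^*$, while $\mathcal S\subsetneq\mathcal C$ for $\sqrt{1+P_1}\le|a|<a^*$.
\end{thm}

\begin{proof}
1) By \eqref{eq:diff} and Lemma~\ref{lem:inner}, $(f(\alpha,1),r(\alpha))\in\mathcal R(\alpha,1)\subseteq\mathcal C$. For the converse, let $(R_1,r(\alpha))\in\mathcal C$ and take codes satisfying \eqref{eq:fano}. By \eqref{eq:cond}, every $y>\sqrt{\alpha P_2}$ close enough to $\sqrt{\alpha P_2}$ satisfies $1+a\sqrt{P_1}\,y\le a^2$. Fix such a $y$. By \eqref{eq:basic}, $N_1\le1+y^2$ for large $n$.

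Apply Lemma~\ref{lem:key} with $c=a$, $D=X_1$ and $d=\sqrt{P_1}$. Then $s\le1$, so the EPI gives
\begin{equation*}
N_s\le N_1-(1-s)\le s+y^2.
\end{equation*}
Thus $I_1\le C\big((\sqrt{P_1}+ay)^2\big)$. Letting $n\to\infty$ and then $y\downarrow\sqrt{\alpha P_2}$ gives $R_1\le f(\alpha,1)$.

2) Here $0<\alpha<1$, since \eqref{eq:cond} holds at $\alpha=0$. As $r$ is decreasing and $g(\cdot,1)$ is increasing, every pair in $\mathcal S$ with $R_2=r(\alpha)$ has $R_1+R_2\le g(\alpha,1)$. For $\beta<1$ close to $1$, define $\alpha'\in(0,1)$ by $1+\alpha'P_2=\beta(1+\alpha P_2)$. Then
\begin{equation*}
r(\alpha')+\tfrac12\log\beta=r(\alpha),\qquad
\sqrt{\alpha'\beta}+\sqrt{(1-\alpha')\bar\beta}=\sqrt\alpha+\sqrt{\bar\alpha\bar\beta}+O(\bar\beta).
\end{equation*}
So $g(\alpha',\beta)>g(\alpha,1)$ when $\bar\beta$ is small. By \eqref{eq:diff} and continuity, also $f(\alpha',\beta)+r(\alpha')>g(\alpha,1)$. Hence $\mathcal R(\alpha',\beta)$ contains a pair with $R_2=r(\alpha)$ and $R_1+R_2>g(\alpha,1)$. By Lemma~\ref{lem:inner}, this pair lies in $\mathcal C\setminus\mathcal S$.

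The last assertion follows because $\mathcal S\subseteq\mathcal C$, and \eqref{eq:cond} holds for all $\alpha$ when $a\ge a^*$ but fails for all $\alpha$ near $1$ when $a<a^*$.
\end{proof}

For $a\ge a^*$ the appendix is not needed. Receiver~1 can decode the cognitive codeword first, treating the rest as noise, because $g(\alpha,1)-f(\alpha,1)\ge r(\alpha)$. Successive decoding then achieves $(f(\alpha,1),r(\alpha))$, and \eqref{eq:transfer} gives the rest of $\mathcal R(\alpha,1)$.

\begin{exmp}
Let $P_1=P_2=6$ and $a=4>\sqrt{1+P_1}$. For $(\alpha,\beta)=(1/5,4/5)$, the three bounds in \eqref{eq:region} are
\begin{equation*}
\tfrac12\log\tfrac{28}{11},\qquad\tfrac12\log\tfrac{1547}{11},\qquad\tfrac12\log\tfrac{707}{5}.
\end{equation*}
So $(R_1,R_2)=(\frac12\log55,\frac12\log2.5)$ is achievable, and it has $e^{2(R_1+R_2)}=137.5$. In $\mathcal S$, this value of $R_2$ forces $\alpha\le0.3$, and then $e^{2(R_1+R_2)}\le103+48\sqrt{0.3}<130$.
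\end{exmp}

The proof in \cite{VV} shows that, for $|a|\ge\sqrt{1+P_1}$, the bound on $R_1$ is active for \emph{some} $\alpha$. It then sets $\beta=1$ in the outer bound for \emph{all} $\alpha$, and this step fails.

Taking the convex hull of $\mathcal S$ does not repair the statement. If $P_2\le1$, then $\sqrt{\alpha P_2}=\sqrt{(1+P_2)e^{-2R_2}-1}$ is concave in $R_2=r(\alpha)$, and hence so is $g(\alpha,1)$. The pairs found in part~2 then lie outside the convex hull as well.

\subsection{The capacity region for $|a|\ge1$}

The statement becomes true, on a larger range of gains, once $\beta$ is allowed to vary.

\begin{thm}\label{thm:cap}
For $P_1,P_2>0$ and $|a|\ge1$, the capacity region of the GCZIC is
\begin{equation*}
\mathcal C=\bigcup_{\alpha\in[0,1],\ \beta\in(0,1]}\mathcal R(\alpha,\beta).
\end{equation*}
\end{thm}

Achievability is Lemma~\ref{lem:inner}, and the converse is in Appendix~B. The constraints \eqref{eq:region} differ from those of the outer bound in \cite[Corollary~3]{VV} only by the term $\frac12\log\beta$. To obtain this term we use a second auxiliary output, at least as noisy as $Y_2$. A single tangent line to the concave function $s\mapsto N_s$ controls both auxiliary outputs.

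\section{Summary}\label{sec:sum}

Within the range $|a|\ge\sqrt{1+P_1}$, the superposition region equals the capacity region exactly when $|a|\ge a^*$. The converse then consists of the entropy comparison \eqref{eq:chain} and the EPI. The same comparison, together with Costa's inequality, gives the capacity region for all $|a|\ge1$. Table~\ref{tab} lists the results at strong interference. We have not treated channels in which both cross links are present.

\begin{table}[!ht]
\renewcommand{\arraystretch}{1.4}
\caption{Capacity of the GCZIC for $|a|\ge1$ and $P_1,P_2>0$}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\bfseries Gain & \bfseries Capacity region & \bfseries Scheme & \bfseries Source\\
\hline\hline
$1\le a^2\le1+\frac{P_1}{1+P_2}$ & $\bigcup\mathcal R(\alpha,\beta)$ & superposition and DPC & \cite{Jiang}, \cite{RiniA}; Theorem~\ref{thm:cap}\\
\hline
$1+\frac{P_1}{1+P_2}<a^2<1+P_1$ & $\bigcup\mathcal R(\alpha,\beta)$ & superposition and partial DPC & Theorem~\ref{thm:cap}\\
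\hline
$\sqrt{1+P_1}\le|a|<a^*$ & $\bigcup\mathcal R(\alpha,\beta)\supsetneq\mathcal S$ & superposition and partial DPC & Theorems~\ref{thm:sup} and \ref{thm:cap}\\
\hline
$|a|\ge a^*$ & $\mathcal S$ & superposition & \cite{RiniIT}, \cite{RiniZ}, \cite{VV}; Theorem~\ref{thm:sup}\\
\hline
\end{tabular}
\end{table}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:inner}}

\begin{proof}
Pairs with $R_2=0$ and $R_1\le g(1,1)$ are achieved by sending scaled copies of one codeword from both transmitters. Since $g(\alpha,\beta)\le g(1,1)$, we may assume $R_2>0$.

In this proof $U,V,X_i,Y_i$ are scalars. Let $U,V$ be independent standard Gaussians, and set
\begin{equation*}
X_1=\sqrt{P_1}\big(\sqrt\beta\,V+\sqrt{\bar\beta}\,U\big),\qquad X_2=\sqrt{P_2}\big(\sqrt\alpha\,V+\sqrt{\bar\alpha}\,U\big).
\end{equation*}
As $\beta>0$, $X_2$ is a linear function of $(U,X_1)$. Also
\begin{gather*}
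I(U;X_1)=-\tfrac12\log\beta,\qquad I(U;Y_2)=r(\alpha),\\
I(X_1;Y_1|U)=f(\alpha,\beta),\qquad I(U,X_1;Y_1)=g(\alpha,\beta).
\end{gather*}

\emph{1) Codebooks and encoding.} Fix $R'>I(U;X_1)$. Draw independent words $x_1^n(m_1)$ and $u^n(m_2,l)$, $1\le l\le\lceil e^{nR'}\rceil$, with i.i.d.\ entries distributed as $X_1$ and $U$. For each message pair, choose $l$ with probability proportional to $p(x_1^n(m_1)\,|\,u^n(m_2,l))$, as in the likelihood encoder of \cite{Song}. These choices are part of the random code. Transmitter~1 sends $x_1^n(m_1)$. Transmitter~2 applies the linear function above to $(u^n(m_2,l),x_1^n(m_1))$.

\emph{2) Decoding.} Receiver~2 looks for a unique $(m_2,l)$ whose word is jointly (weakly) typical with its output. Receiver~1 looks for a unique $m_1$ such that $x_1^n(m_1)$, some word $u^n(m_2,l)$, and its output are jointly typical.

\emph{3) Error probability.} Fix the message pair. Consider a second experiment in which $l$ is uniform and $x_1^n(m_1)$ is drawn from $p(\cdot\,|\,u^n(m_2,l))$. The conditional law of $l$ given the codebooks is the same in both experiments. The soft covering lemma \cite[Section~VII]{Cuff} says that, for $R'>I(U;X_1)$, the average over $l$ of $p(\cdot\,|\,u^n(m_2,l))$ approaches the i.i.d.\ law of $X_1$ in expected total variation. So the total variation distance between the two experiments tends to zero.

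In the second experiment, the transmitted words and the outputs are i.i.d.\ with the joint law above, and all other words are independent of them. By the joint typicality bounds \cite{CT}, the error probability vanishes if
\begin{align*}
R_2+R'&<I(U;Y_2),\\
R_1&<I(X_1;U,Y_1),\\
R_1+R_2+R'&<I(U;X_1)+I(U,X_1;Y_1).
\end{align*}
The last two conditions handle a wrong $m_1$ paired with the transmitted $u^n$ and with another $u^n$, respectively. To meet the power constraints, use slightly smaller powers and replace any input word that violates its constraint by zero. This happens with vanishing probability.

Letting $R'\downarrow I(U;X_1)$ and taking closures, we achieve every pair of $\mathcal R(\alpha,\beta)$ with $R_1\le f(\alpha,\beta)-\frac12\log\beta$. If a pair of $\mathcal R(\alpha,\beta)$ exceeds this bound by $\delta>0$, then $(R_1-\delta,R_2+\delta)$ meets the bound and still lies in $\mathcal R(\alpha,\beta)$, by the second constraint in \eqref{eq:region}. Now apply \eqref{eq:transfer}.
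\end{proof}

\subsection{Proof of the converse of Theorem~\ref{thm:cap}}

\begin{proof}
A pair in $\mathcal C$ with $R_2=0$ has $R_1\le C\big((\sqrt{P_1}+a\sqrt{P_2})^2\big)$, so it lies in $\mathcal R(1,1)$. For the other pairs it suffices to find, for each code with $I_2>0$, parameters $\alpha,\beta$ such that
\begin{equation}\label{eq:goal}
I_2\le r(\alpha)+\tfrac12\log\beta,\qquad I_1+I_2\le f(\alpha,\beta)+r(\alpha),\qquad I_0\le g(\alpha,\beta).
\end{equation}
Indeed, the first inequality forces $\beta\ge1/(1+P_2)$. We can then pass to a subsequence of the codes in \eqref{eq:fano} along which $(\alpha,\beta)$ converges.

\emph{1) Bounds from the input correlation.} Define $\phi\in[0,\pi]$ and $q$ by
\begin{equation*}
\tfrac1nE\langle X_1,X_2\rangle=\sqrt{P_1P_2}\cos\phi,\qquad q=P_2\sin^2\phi.
\end{equation*}
The maximum entropy bound gives
\begin{equation}\label{eq:I0}
I_0\le C\big(P_1+a^2P_2+2a\sqrt{P_1P_2}\cos\phi\big).
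\end{equation}
The vector $X_2-\sqrt{P_2/P_1}\,(\cos\phi)X_1$ has power at most $q$, and $X_1$ is a function of $M_1$. Since the messages are independent,
\begin{equation*}
I(M_2;W_s)\le I(M_2;W_s|M_1)\le nC(q/s).
\end{equation*}
Equivalently, $N(W_s)/N_s\le(s+q)/s$. In particular, $I_2>0$ implies $0<\phi<\pi$. For $s\ge1$, the EPI and $N(W_1)\le1+P_2$ give $N(W_s)/N(W_1)\ge(s+P_2)/(1+P_2)$. Therefore
\begin{equation}\label{eq:I2}
e^{2I_2}=\frac{N(W_1)}{N(W_s)}\cdot\frac{N(W_s)}{N_s}\cdot\frac{N_s}{N_1}\le\frac{1+P_2}{s+P_2}\cdot\frac{s+q}s\cdot\frac{N_s}{N_1}\qquad(s\ge1).
\end{equation}

\emph{2) A tangent line.} By Costa's inequality, $s\mapsto N_s$ lies below a line that touches it at $s=1$. Since $N_s\ge s$ for all $s>0$, this line has the form $\kappa(s+y_0^2)$ with $\kappa\ge1$ and $y_0\ge0$. By \eqref{eq:basic},
\begin{equation}\label{eq:y0}
1+y_0^2\le N_1\le(1+P_2)e^{-2I_2}.
\end{equation}
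Moreover,
\begin{equation}\label{eq:tangent}
\frac{N_s}{N_1}\le\frac{s+y^2}{1+y^2}\qquad\text{if $y=y_0$, or if $y\ge y_0$ and $s\le1$},
\end{equation}
because for $s\le1$ the right side is nondecreasing in $y$. Let $c,d$ be as in Lemma~\ref{lem:key}. Combining \eqref{eq:key}, \eqref{eq:tangent} and \eqref{eq:basic} gives
\begin{equation}\label{eq:sum}
e^{2(I_1+I_2)}\le\big(1+(d+cy)^2\big)\frac{1+P_2}{1+y^2},
\end{equation}
provided that $y=y_0$, or that $y\ge y_0$ and the number $s$ in \eqref{eq:key} is at most $1$. The case $y=y_0=0$ follows by letting $y\downarrow0$, since then $s\to0$.

By \eqref{eq:y0} we can write $y_0=\sqrt{P_2}\cos\theta_0$ with $\theta_0\in[0,\pi/2]$.

\emph{3) The case $\theta_0\le\phi$.} Take $\alpha=\cos^2\theta_0$ and $\beta=1$. The first inequality in \eqref{eq:goal} follows from \eqref{eq:y0}. The second is \eqref{eq:sum} with $c=a$, $d=\sqrt{P_1}$ and $y=y_0$. The third follows from \eqref{eq:I0}, since $\cos\phi\le\sqrt\alpha$.

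\emph{4) The case $\theta_0>\phi$.} The function
\begin{equation*}
\sigma(\theta)=\frac{P_2\sin\phi\,\cos\theta}{\sin(\theta-\phi)}
\end{equation*}
is continuous on $(\phi,\theta_0]$ and tends to $+\infty$ as $\theta\downarrow\phi$. If $\sigma(\theta_0)\ge1$, let $\theta=\theta_0$. Otherwise choose $\theta\in(\phi,\theta_0)$ with $\sigma(\theta)=1$. Set
\begin{equation*}
\sigma=\sigma(\theta),\qquad\alpha=\cos^2\theta,\qquad\beta=\cos^2(\theta-\phi),\qquad y=\sqrt{\alpha P_2}.
\end{equation*}
Then $\beta>0$, $\sigma\ge1$, $y\ge y_0$, and either $y=y_0$ or $\sigma=1$. Since $\sqrt{\alpha\beta}+\sqrt{\bar\alpha\bar\beta}=\cos\phi$, the third inequality in \eqref{eq:goal} is \eqref{eq:I0}.

For the first inequality, expand $\sin\phi=\sin(\theta-(\theta-\phi))$ to get
\begin{equation}\label{eq:sine}
\sqrt q+y\sqrt{\bar\beta}=\sqrt{\beta(P_2-y^2)}.
\end{equation}
Squaring gives $q+y^2-\beta P_2=-2y\sqrt{q\bar\beta}$. Hence
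\begin{equation*}
(\sigma+q)(\sigma+y^2)-\beta\sigma(\sigma+P_2)=\big(\sigma\sqrt{\bar\beta}-y\sqrt q\big)^2=0,
\end{equation*}
by the definition of $\sigma$. Now \eqref{eq:I2} and \eqref{eq:tangent} at $s=\sigma$ give
\begin{equation*}
e^{2I_2}\le\frac{1+P_2}{1+y^2}\cdot\frac{(\sigma+q)(\sigma+y^2)}{\sigma(\sigma+P_2)}=\beta e^{2r(\alpha)}.
\end{equation*}

For the second inequality, take
\begin{equation*}
k=\sqrt{\frac{P_1}{P_2}}\,\frac{\sin(\theta-\phi)}{\sin\theta},\qquad c=a+k,\qquad d=\sqrt{P_1}\,\frac{\sin\phi}{\sin\theta}.
\end{equation*}
The power of $D=X_1-kX_2$ is at most $P_1-2k\sqrt{P_1P_2}\cos\phi+k^2P_2$. This equals $d^2$, by the identity
\begin{equation*}
\sin^2\theta-2\sin\theta\,\sin(\theta-\phi)\cos\phi+\sin^2(\theta-\phi)=\sin^2\phi.
\end{equation*}
We also have $dy=k\sigma$. If $y\ne y_0$, then $\sigma=1$ and $1+cdy=1+ck\le ca+ck=c^2$, so the number $s$ in \eqref{eq:key} is at most $1$. Thus \eqref{eq:sum} applies in either case. Finally, \eqref{eq:sine} gives $d+ky=\sqrt{\beta P_1}$, so $d+cy=\sqrt{\beta P_1}+a\sqrt{\alpha P_2}$. Therefore \eqref{eq:sum} is the second inequality in \eqref{eq:goal}.
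\end{proof}

\end{document}
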